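# STABLE NEURAL SOLVERS FIND TRUE EQUILIBRIA: POPULATION-LEVEL CERTIFICATES WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural solver for mean-field games (MFGs) can be trained without labels by minimizing a certificate built from its Bellman defect. A small certificate means that no agent gains much by deviating. It does not mean that any equilibrium lies near the predicted population, and existing bounds on this distance assume monotonicity or another stability property of the game. We show that stability of the *solver* can replace stability of the game. For smooth entropy-regularized MFGs with Gaussian costs, the expected distance to an exact equilibrium is of order at most $L^2$ times the training loss, up to a logarithmic factor, where $L$ is the Lipschitz constant of the solver. The game may be non-monotone, have many equilibria, and have population-dependent transitions. The exponent $2$ is optimal: we construct solvers with loss $\tilde O(L^{-2})$ whose predictions are almost always far from every equilibrium. For a single instance, we give a randomized population-level certificate that is sound for an arbitrary solver and uses a number of solver calls independent of the number of states. Finally, a stable solver with a uniformly small certificate proves that the equilibrium is unique.

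## 1 INTRODUCTION

Mean-field games are used to predict how crowds, vehicles and robot fleets distribute themselves. When costs change often, it is attractive to train one network that maps each instance to its solution. The Certified Equilibrium Neural Operator (CENO) of Anonymous (2027) does this by predicting only a value function. Its Bellman defect yields a certificate $C$, which bounds exploitability and serves as the training loss. For monotone interactions and population-independent transitions, the predicted population is within $\sqrt{2C/\tau}$ of equilibrium, where $\tau$ is the temperature. That paper leaves open what can be certified without these two assumptions.

For a single prediction, very little can. Suppose two equilibria merge and disappear as a cost varies. Just past that point, the game has predictions with arbitrarily small defect and no equilibrium nearby. The same gap separates weak from strong approximation of Nash equilibria (Etessami & Yannakakis, 2010).

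A neural solver, however, answers a whole family of instances. Can its success on neighboring instances show that its prediction is near a true equilibrium?

We prove that it can. A false prediction with small defect is possible only where the equilibrium equation is nearly singular. At such a point, some cost perturbation cannot be absorbed by a small change of the prediction. Under that perturbation, the solver must either jump or incur a larger defect, and both events are observable. Our contributions are:

- **Population error from the training loss.** We bound the expected distance to the exact equilibrium set linearly in the CENO loss, with no assumption of monotonicity, uniqueness or nondegeneracy (Theorem 1).
- **A certificate for untrusted solvers.** Perturbing the costs by the externalities of a few sampled agents certifies a nearby exact equilibrium, with no assumption on the solver (Theorem 2).
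- **Uniqueness from an approximate solver.** A uniformly small certificate controls the distance to every equilibrium and, below a threshold, forces uniqueness (Theorem 3).
- **A matching lower bound.** The quadratic dependence on the solver's Lipschitz constant in Theorem 1 cannot be improved (Theorem 5).

## 2 RELATED WORK

Error bounds for MFG solvers usually start from a stability property of the game. CENO and the operator-learning theory of Hofgard et al. (2026) use Lasry–Lions monotonicity. The a posteriori estimates of Smears & Wells (2026) start from a well-posed system, and those of Mészáros & Osborne (2026) use displacement monotonicity. Without monotonicity, Briani & Cardaliaguet (2018) and Berry et al. (2024) work near a solution whose linearization is invertible.

Residual-trained networks for other equations are analyzed in the same way. Qiu et al. (2026) assume a stable linearization and a prediction already near the solution branch. Mukherjee et al. (2026) assume uniqueness and, for their rates, a stability constant. We derive both the invertibility and the proximity from the behavior of the solver.

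Several ingredients are borrowed. The value-only construction and its certificate come from CENO. Viewing costs as a function of the equilibrium follows Kohlberg & Mertens (1986). Our local existence step is the Newton–Kantorovich argument, which Cao et al. (2023) apply to neural operators. Random probes for condition numbers go back to Dixon (1983) and Kenney & Laub (1994), and checking a program on related inputs to Blum & Kannan (1995). The lower bound packs a long curve into a cube, in the spirit of Hirsch et al. (1989).

## 3 PRELIMINARIES

### 3.1 Finite-State Mean-Field Games

Fix a horizon $H\ge1$, a temperature $\tau>0$, an initial population $m_0$, and finite action sets $\mathcal A(x)$. The transition kernel $P_h(y\mid x,a,m_h)$ may depend on the population, but its support does not. Let $\mathcal X_h$ be the finite set of states reachable at time $h$, and let $S=\max_h|\mathcal X_h|$.

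Population trajectories lie in $\mathcal P=\prod_{h=1}^H\Delta(\mathcal X_h)$, with norm $\|m\|=\max_h\|m_h\|_1$. Values and state costs lie in $\mathcal V=\prod_{h=1}^H\mathbb R^{\mathcal X_h}$, with supremum norm $|\cdot|$ and dual norm $|\cdot|_1$. An instance is a state cost $b\in\mathcal V$. Against a fixed $m\in\mathcal P$, an agent minimizes

$$\mathbb E_\pi\Big[\sum_{h=0}^{H-1}\big(c_h(X_h,A_h)+\tau\log\pi_h(A_h\mid X_h)\big)+\sum_{h=1}^H\big(f_h(X_h,m_h)+b_h(X_h)\big)\Big].$$

**Smoothness.** We assume that $f_h(x,\cdot)$ and, on its support, $\log P_h(y\mid x,a,\cdot)$ are $C^2$ on the simplex. Their first and second derivatives have norms at most $\kappa_f$ and $\kappa_P$, respectively, relative to $\ell_1$. Let $B\ge1$ be an upper bound for $|c_h|$, $|f_h|$ and $\tau\log|\mathcal A(x)|$. Set

$$\lambda=\kappa_P(1+12BH/\tau),\qquad \Lambda=(1+\lambda)^H,\qquad \Theta=2+H+\tau+\tau^{-1}+\kappa_f+\Lambda .$$

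Throughout, $K=\Theta^p$ for a sufficiently large absolute constant $p$. The number of states does not enter $K$. For population-independent transitions, $\Lambda=1$, so $K$ is polynomial in the horizon and independent of $B$.

### 3.2 Equilibria and Value-Only Solvers

For $\phi\in\mathcal V$ and $m\in\mathcal P$, define

$$Q_h(x,a)=c_h(x,a)+\sum_yP_h(y\mid x,a,m_h)\phi_{h+1}(y),\qquad \pi^{\phi,m}_h(a\mid x)\propto e^{-Q_h(x,a)/\tau}.$$

The soft Bellman operator is

$$T_h(\phi,m)(x)=f_h(x,m_h)-\tau\log\sum_ae^{-Q_h(x,a)/\tau}\quad(1\le h<H),\qquad T_H(\phi,m)=f_H(\cdot,m_H).$$

The best-response value $\Phi(m,b)$ is the unique solution of $\phi=b+T(\phi,m)$. The rollout $\Gamma(\phi)\in\mathcal P$ is defined by

$$m_{h+1}(y)=\sum_{x,a}m_h(x)\,\pi_h^{\phi,m}(a\mid x)\,P_h(y\mid x,a,m_h).\tag{1}$$

The set of equilibrium populations is $\mathrm{Eq}(b)=\{m:m=\Gamma(\Phi(m,b))\}$, which is nonempty by Brouwer's theorem. Equivalently,

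$$\mathrm{Eq}(b)=\Gamma(F^{-1}(b)),\qquad F(\phi):=\phi-T(\phi,\Gamma(\phi)).$$

A *solver* is any Borel map $b\mapsto\hat\phi(b)\in\mathcal V$. Its population is $\hat m=\Gamma(\hat\phi)$, its Bellman defect is $r=F(\hat\phi)-b$, and its certificate is

$$C(b)=\sum_{h=1}^H\Big(\max_xr_h(x)-\langle\hat m_h,r_h\rangle\Big).$$

CENO is the case $\kappa_P=0$, $f_H=0$, $\hat\phi_H=b_H$. We study the population error and the *slope* of the solver:

$$\mathrm{err}(b)=\min_{m^\star\in\mathrm{Eq}(b)}\|\hat m(b)-m^\star\|,\qquad \mathrm{sl}(b)=\sup_{b'\ne b}\frac{\|\hat m(b')-\hat m(b)\|}{|b'-b|}.$$

If $\kappa_P=0$, the slope is at most $2H/\tau$ times the Lipschitz constant of the network. The slope is pointwise, so a solver that jumps between equilibrium branches can still have moderate slope away from its jumps.

## 4 METHODOLOGY

The cost perturbations that matter are those the population itself can cause. Let $\psi=\Phi(\hat m,b)$. Let $e_{h,x}$ be the population direction equal to $\mathbf 1_x-\hat m_h$ at time $h$ and to zero at other times. The *externality* of an agent at $(h,x)$ is

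$$z_{h,x}=D_mT(\psi,\hat m)[e_{h,x}]\in\mathcal V.$$

For population-independent transitions, this is a directional derivative of $f_h$, and computing it does not require $\psi$.

### 4.1 From the Training Loss to Population Error

Draw instances as $b=\bar b+\sigma Z$, where $\sigma>0$ and $Z$ is a centered Gaussian vector with $\mathbb E|Z|^2\le1$. Write $\nu(w)=(\mathbb E\langle w,Z\rangle^2)^{1/2}$. Let $\varrho\ge1$ satisfy

$$|\langle w,z_{h,x}\rangle|\le\varrho\,\nu(w)\quad\text{for all }w\in\mathcal V\tag{2}$$

and all externalities with $\hat m\in\mathcal P$ and $|b|\le B$. This says that the training distribution varies in the directions in which agents affect one another.

If the coordinates of $Z$ are i.i.d. and $\mathbb E|Z|^2=1$, then (2) holds for every game with $\varrho=K\sqrt{S\log(2HS)}$, by Cauchy–Schwarz. For local interactions $f_h(x,m_h(x))$ with bounded derivative and $\kappa_P=0$, it holds with $\varrho=O(\sqrt{\log(2HS)})$.

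**Theorem 1 (Population Error from the Training Loss).** *Suppose a solver has training loss $\mathbb E\,C(b)\le\varepsilon$, where $0<\varepsilon\le1$. Put $\zeta=1+\sqrt{2\log(1/\varepsilon)}$ and take $B\ge|\bar b|+\sigma\zeta$. Then, for every $L\ge1$,*

$$\mathbb E\big[\mathrm{err}(b)\,\mathbf 1\{\mathrm{sl}(b)\le L\}\big]\le K\Big(\varrho^2L^2+\frac{\varrho\,\zeta}{\sigma}\Big)\varepsilon .\tag{3}$$

*In particular, if $\hat m$ is $L$-Lipschitz, the right side bounds $\mathbb E\,\mathrm{err}(b)$.*

The proof is in Appendix A.4. The bound involves neither the number of equilibria nor their conditioning.

The indicator makes the theorem useful when the solver must jump. Every game in our class has a solver with zero loss and finite slope almost everywhere (Appendix A.5). The argument also applies to residual training for general smooth equations (Proposition A.4).

### 4.2 A Population-Level Certificate for One Instance

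The slope of a trained network may be unknown, and a test instance may be atypical. The following procedure needs no information about either.

1. Run the solver at $b$ to obtain $\hat m$ and $C$.
2. Independently for $i=1,\dots,k$, draw $h_i$ uniformly from $\{1,\dots,H\}$ and draw $x_i\sim\hat m_{h_i}$.
3. Choose $\delta\in(0,1]$. Run the solver at each $b+\delta z_{h_i,x_i}$ to obtain $\hat m^i$ and $C^i$.
4. Put $\bar C=\max\{C,C^1,\dots,C^k\}$ and $s=1+\max_i\|\hat m^i-\hat m\|/\delta$. Accept if

$$\bar C/\delta+\delta s^2\le1/K.\tag{4}$$

**Theorem 2 (Probe Certificate).** *Let $|b|\le B$, $0<\beta<1$, and $k\ge K\log(1/\beta)$. Fix any output in Step 1. With probability at least $1-\beta$ over Step 2, the following holds for every $\delta$ and all outputs in Step 3. If the procedure accepts, there is an $m^\star\in\mathrm{Eq}(b)$ with*

$$\|\hat m-m^\star\|\le K\,s\,C,$$

*and no other equilibrium lies within $1/(Ks)$ of $\hat m$.*

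The proof is in Appendix A.5. The procedure never forms or inverts a Jacobian. It needs no best-response solve when transitions are population-independent, and one otherwise. It is also complete: for almost every $b$, it accepts any solver that approximates an equilibrium branch near $b$ closely enough.

### 4.3 From One Equilibrium to All Equilibria

Theorems 1 and 2 locate one equilibrium. A uniform bound on the certificate locates all of them. Put $R=1+2\kappa_f+10\kappa_PBH$.

**Theorem 3 (Uniqueness from an Approximate Solver).** *Let $|b|\le B$ and $L\ge\max\{1,\mathrm{sl}(b)\}$. Suppose that, on the ball $|b'-b|\le R$, the map $\hat m$ is continuous and $C\le\varepsilon$. Then*

$$\max_{m^\star\in\mathrm{Eq}(b)}\|\hat m(b)-m^\star\|\le(1+RL)\,\frac{2H\Lambda}{\tau}\,\varepsilon .\tag{5}$$

*If also $KL^2\varepsilon\le1$, the instance $b$ has exactly one equilibrium.*

General MFGs are PPAD-hard (Yardim et al., 2024). The mere existence of an accurate stable solver, of any size, makes a family tractable.

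**Corollary 4.** *Let $\kappa_P=0$ and $L\ge1$. Suppose some solver has $L$-Lipschitz $\hat m$ and satisfies $C\le1/(KL^2)$ on the ball $|b'-b|\le2R$. Given $L$, but no access to the solver, the equilibrium at $b$ can be computed to accuracy $\eta\in(0,1)$ in $O(KL^2+\log(1/\eta))$ Newton steps.*

Both results are proved in Appendix A.6.

## 5 SHARPNESS

The uniform bound (5) is linear in $L$, while the average bound (3) is quadratic. The next theorem shows that this difference is necessary.

**Theorem 5 (False Equilibria at the Threshold).** *For all large $N$, there is a game with $H=\tau=1$, $\kappa_P=0$ and $S,\kappa_f\le N^{O(1)}$, together with a solver, such that for i.i.d. standard Gaussian costs:*

1. *$\hat m$ is $L$-Lipschitz with $L=O(2^N)$;*
2. *$\mathbb E\,C(b)\le N^{O(1)}4^{-N}$;*
3. *$\mathrm{err}(b)\ge1/2$ with probability at least $1-4^{-N}$.*

In this family, $K$, $\varrho$, $\zeta$ and $1/\sigma$ are polynomially bounded in $N$. Hence $L^2$ in (3) cannot be replaced by $L^{2-\eta}$ for any $\eta>0$, even with a larger polynomial dependence on the other parameters. Without control of the slope, an exponentially small training loss is compatible with being wrong on nearly every instance.

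The construction, given in Appendix A.7, is a cascade of rounding operations. The finest one changes the equilibrium equation by only about $4^{-N}$, but it forces every exact solution near the solver's range into a rare set. That set activates a rounding at twice the scale, which forces the solution into another rare set. After $N$ doublings, the cascade reverses the choice of half the population. The solver ignores the cascade and almost never pays more than the first rounding error.

## 6 CONCLUSION

Population-level certification does not require a monotone game. For smooth games, it is enough that the training loss be small compared with the inverse square of the solver's slope, and this threshold is sharp.

The results have limits. They require $\tau>0$ and $C^2$ interactions, and we have not optimized the constants. With population-dependent transitions, $\Lambda$ can grow exponentially with the horizon. We also do not show that training finds a solver of small slope, although Theorem 2 checks the needed stability after training.

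## A THEORETICAL APPENDIX

We write $X\lesssim Y$ if $X\le\Theta^qY$ for an absolute constant $q$. The constants $K_0,K_1\ge1$ below are $\lesssim1$, and $K_1$ may differ between proofs. The exponent in $K$ is chosen last.

Let $\mathcal O=\{\phi:|\phi|\le6BH\}$. Backward induction gives $|\Phi(m,b)|\le H(3B+|b|)$. In particular, $|\Phi(m,b)|\le5BH$ when $|b|\le2B$.

### A.1 Regularity

**Lemma A.1.**

1. *On $\mathcal O\times\mathcal P$, the first and second derivatives of $T$ have norm $\lesssim1$. In particular, $|z_{h,x}|\lesssim1$ when $|b|\le B$.*
2. *For $\phi\in\mathcal O$, the update $m_h\mapsto m_{h+1}$ in (1) is $(1+\lambda)$-Lipschitz in $\ell_1$.*
3. *On $\mathcal O$, the first and second derivatives of $\Gamma$ and $F$ have norm $\lesssim1$, and*
$$|(D\Gamma(\phi)v)_h(x)|\le(2H\Lambda/\tau)\,|v|\,\Gamma_h(\phi)(x).\tag{6}$$
4. *If $|b|,|b'|\le2B$, then $|\Phi(m,b)-\Phi(m',b')|\lesssim|b-b'|+\|m-m'\|$.*

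*Proof.* The gradient of log-sum-exp is a probability vector, and its Hessian is a covariance form. Both have norm at most $1$ relative to the supremum norm.

The first two population derivatives of $P_h(y\mid x,a,m)$ are bounded by $\kappa_PP_h(y\mid x,a,m)$ and $(\kappa_P+\kappa_P^2)P_h(y\mid x,a,m)$. Summing over $y$ gives $\|D_mQ_h\|\le6\kappa_PBH$. Since $\kappa_P\le\Lambda$ and $\kappa_PBH\le\tau\Lambda$, all first and second derivatives of $Q_h$ are $\lesssim1$. The chain rule gives Claim 1.

Put $G_h(x,a,y)=\log\pi_h^{\phi,m}(a\mid x)+\log P_h(y\mid x,a,m_h)$. The same calculation gives

$$\|D_mG_h\|\le\lambda,\qquad\|D_\phi G_h\|\le2/\tau,\qquad\|D^2G_h\|\lesssim1.$$

Differentiating $m_{h+1}(y)=\sum_{x,a}m_h(x)e^{G_h(x,a,y)}$ in $m_h$ and summing absolute values over $y$ gives Claim 2.

For Claim 3, differentiate along $\phi+tv$ with $|v|\le1$. Every state is reachable, so $\ell_h=\log m_h$ is finite, and

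$$\ell_{h+1}(y)=\log\sum_{x,a}\exp\big(\ell_h(x)+G_h(x,a,y)\big).$$

Let $p_h$ and $q_h$ be the supremum norms of $\ell_h'$ and $\ell_h''$. Then $p_0=q_0=0$, $\|m_h'\|_1\le p_h$, and $\|m_h''\|_1\le q_h+p_h^2$. Therefore

$$p_{h+1}\le(1+\lambda)p_h+2/\tau,\qquad q_{h+1}\le(1+\lambda)q_h+K_1(1+p_h)^2 .$$

It follows that $p_h\le2H\Lambda/\tau$, which is (6), and that $q_h\lesssim1$. Polarization and the chain rule finish Claim 3.

Claim 4 follows by backward induction from Claim 1, because $T_h$ is $1$-Lipschitz in $\phi_{h+1}$. □

### A.2 The Certificate Controls the Response Linearly

**Lemma A.2.** *Let a prediction $\hat\phi$ at an instance $b$ have population $\hat m$ and certificate $C$. If $\psi=\Phi(\hat m,b)$ lies in $\mathcal O$, then*

$$\|\hat m-\Gamma(\psi)\|\le2H\Lambda C/\tau,\qquad|F(\psi)-b|\lesssim C.$$

*Proof.* Adding a constant to each $\hat\phi_h$ changes neither the policy $\hat\pi$, nor $\hat m$, nor $C$. Choosing these constants backward in time, we may assume $\max_xr_h(x)=0$ for all $h$. Then $C=\sum_h\langle\hat m_h,-r_h\rangle$.

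Put $U=\psi-\hat\phi$, so that

$$U_h=-r_h+T_h(\psi,\hat m)-T_h(\hat\phi,\hat m).$$

The operator $T_h$ is nondecreasing and concave in $\phi_{h+1}$. Its derivative at $\hat\phi$ is the transition matrix $\hat M_h$ induced by $\hat\pi_h$. Starting from $U_H=-r_H$, backward induction gives

$$0\le U_h\le-r_h+\hat M_hU_{h+1}.$$

Since $\hat m_h\hat M_h=\hat m_{h+1}$, we obtain $\langle\hat m_h,U_h\rangle\le C$ for every $h$.

Let $\pi^\circ=\pi^{\psi,\hat m}$. Then $\pi_h^\circ$ is proportional to $\hat\pi_he^{-P_hU_{h+1}/\tau}$, with normalizing constant at most $1$. Hence $\pi^\circ_h\ge\hat\pi_h(1-P_hU_{h+1}/\tau)$, and

$$\sum_x\hat m_h(x)\|\hat\pi_h(\cdot\mid x)-\pi^\circ_h(\cdot\mid x)\|_1\le\frac2\tau\langle\hat m_{h+1},U_{h+1}\rangle\le\frac{2C}\tau.\tag{7}$$

Thus $\hat m$ satisfies the recursion (1) for $\psi$ up to an error of $2C/\tau$ per step. Lemma A.1(2) gives the first bound. The second follows from $F(\psi)-b=T(\psi,\hat m)-T(\psi,\Gamma(\psi))$. □

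Our upper bounds use the certificate only through (7). By Pinsker's inequality and the KL identity for exploitability (Anonymous, 2027, Proposition 5), applied with $\hat m$ frozen, the left side of (7) is also at most $\sqrt{2\,\mathrm{Expl}/\tau}$. Theorems 1–3 therefore hold for any solver of forward-consistent policy–population pairs, with $C$ replaced by $\sqrt{\tau\,\mathrm{Expl}/2}$.

### A.3 The Least Stable Direction

Fix $b$ with $|b|\le B$, and an output $(\hat m,C)$ at $b$. Put

$$\psi=\Phi(\hat m,b),\qquad A=DF(\psi),\qquad\alpha=\min_{|w|_1=1}|A^\top w|_1,$$

and fix a minimizer $w$. Then $\alpha\lesssim1$, and $\|A^{-1}\|=1/\alpha$ when $\alpha>0$.

**Lemma A.3.**

*(i) Let $(m',C')$ be any output at any instance $b+u$, and put $d=|u|+\|m'-\hat m\|$. Then*
$$|\langle w,u\rangle|\lesssim\alpha d+d^2+C+C'.$$

*(ii) The externalities satisfy*
$$1\lesssim\alpha+C+\sum_{h,x}\hat m_h(x)\,|\langle w,z_{h,x}\rangle|.$$

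*(iii) There is a $K_0\lesssim1$ such that, if $\alpha>0$ and $K_0C\le\alpha^2$, some equilibrium $m^\star$ satisfies $\|m^\star-\hat m\|\le K_0C/\alpha$. No other equilibrium lies within $\alpha/K_0$ of $\hat m$. The value $\phi^\star=\Phi(m^\star,b)$ satisfies $\|DF(\phi^\star)^{-1}\|\le2/\alpha$.*

*Proof.* (i) If $|u|>1$, then $|\langle w,u\rangle|\le|u|\le d^2$. Otherwise $|b+u|\le2B$. Put $\psi'=\Phi(m',b+u)$. Lemma A.1 gives $|\psi'-\psi|\lesssim d$. Lemma A.2, applied at both instances, and Taylor's theorem give

$$|u-A(\psi'-\psi)|\lesssim d^2+C+C'.$$

Pair with $w$ and use $|A^\top w|_1=\alpha$.

(ii) Let $m^\circ=\Gamma(\psi)$, so that $\|m^\circ-\hat m\|\lesssim C$. Write

$$A=J-D_mT(\psi,m^\circ)\,D\Gamma(\psi),\qquad J=I-D_\phi T(\psi,m^\circ).$$

The operator $D_\phi T$ maps time $h+1$ to time $h$ by a stochastic matrix. Its norm is at most $1$ and its $H$-th power vanishes, so $\|J^{-1}\|\le H$. Take $v=J^{-1}\operatorname{sign}(w)$ and $\mu=D\Gamma(\psi)v$. Then

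$$1=\langle w,Jv\rangle\le H\alpha+|\langle w,D_mT(\psi,m^\circ)\mu\rangle|.$$

By (6), $|\mu_h(x)|\lesssim m^\circ_h(x)$. Replacing $m^\circ$ by $\hat m$ inside $D_mT$ therefore changes the last term by $\lesssim C$. Each $\mu_h$ has sum zero, so $\mu=\sum_{h,x}\mu_h(x)e_{h,x}$. Hence

$$|\langle w,D_mT(\psi,\hat m)\mu\rangle|\lesssim\sum_{h,x}m^\circ_h(x)|\langle w,z_{h,x}\rangle|.$$

Replacing the weights $m^\circ$ by $\hat m$ costs another term $\lesssim C$.

(iii) Choose $M\lesssim1$ with $M\ge\max\{1,\alpha\}$ and $\|D^2F\|\le M$ on $\mathcal O$. The closed ball of radius $\alpha/(2M)$ around $\psi$ lies in $\mathcal O$. On this ball, $\|I-A^{-1}DF\|\le1/2$, so the map

$$\phi\mapsto\phi-A^{-1}(F(\phi)-b)$$

is $1/2$-Lipschitz. It maps the ball into itself when $|F(\psi)-b|\le\alpha^2/(4M)$, which holds for large $K_0$ by Lemma A.2.

The ball therefore contains exactly one solution $\phi^\star$ of $F(\phi)=b$. It satisfies $|\phi^\star-\psi|\le2|F(\psi)-b|/\alpha$ and $\|DF(\phi^\star)^{-1}\|\le2/\alpha$. Lemmas A.1 and A.2 give $\|\Gamma(\phi^\star)-\hat m\|\lesssim C/\alpha$.

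Finally, let $m$ be an equilibrium within $\alpha/K_0$ of $\hat m$. For large $K_0$, Lemma A.1(4) places $\Phi(m,b)$ in the ball. Hence $\Phi(m,b)=\phi^\star$ and $m=\Gamma(\phi^\star)$. □

### A.4 Proof of Theorem 1

Let $0<\delta\le\min\{1,\sigma/\zeta\}$ and $t=\delta/\sigma$. With $Z'$ an independent copy of $Z$, define

$$b'=\bar b+\sigma\big(\sqrt{1-t^2}\,Z+tZ'\big),\qquad \tilde C=\mathbb E[C(b')\mid Z].$$

The instance $b'$ has the same law as $b$, so $\mathbb E\tilde C\le\varepsilon$.

Fix $Z$ with $|Z|\le\zeta$ and $\mathrm{sl}(b)\le L$. Then $|b|\le B$, and $\alpha$ and $w$ do not depend on $Z'$. The perturbation $u=b'-b$ is $\delta Z'$ plus a fixed vector of norm at most $\sigma t^2\zeta\le\delta$. Averaging over $Z'$ and using its symmetry gives

$$\mathbb E|\langle w,u\rangle|\ge\sqrt{2/\pi}\,\delta\,\nu(w),\qquad\mathbb E|u|^2\le4\delta^2 .$$

In Lemma A.3(i) we have $d\le2L|u|$. Averaging that inequality yields

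$$\nu(w)\lesssim\alpha L+L^2\delta+(C+\tilde C)/\delta .$$

Lemma A.3(ii) and (2) give $1\lesssim\alpha+C+\varrho\,\nu(w)$. Combining the two bounds,

$$1\le K_1\varrho\big(\alpha L+L^2\delta+(C+\tilde C)/\delta\big),\tag{8}$$

where $K_1$ does not depend on $\delta$. Now choose

$$\delta=\min\Big\{\frac\sigma\zeta,\frac1{3K_1\varrho L^2}\Big\},\qquad\alpha_0=\frac1{3K_1\varrho L}.$$

Call $Z$ *good* if

$$|Z|\le\zeta,\qquad C+\tilde C\le\frac\delta{3K_1\varrho},\qquad C\le\frac{\alpha_0^2}{K_0}.$$

If $Z$ is good and $\mathrm{sl}(b)\le L$, then (8) forces $\alpha\ge\alpha_0$. Lemma A.3(iii) then gives $\mathrm{err}(b)\le K_0C/\alpha_0$.

Gaussian concentration gives $\mathbb P(|Z|>\zeta)\le\varepsilon$. By Markov's inequality,

$$\mathbb P(Z\text{ is not good})\le\varepsilon\big(1+6K_1\varrho/\delta+K_0/\alpha_0^2\big).$$

Since $\mathrm{err}\le2$ always, the left side of (3) is at most

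$$\varepsilon\big(K_0/\alpha_0+2+12K_1\varrho/\delta+2K_0/\alpha_0^2\big)\lesssim\big(\varrho^2L^2+\varrho\zeta/\sigma\big)\varepsilon.\qquad\square$$

The same argument applies outside game theory.

**Proposition A.4 (General Equations).** *Let $F:\mathbb R^n\to\mathbb R^n$ have an $M$-Lipschitz derivative and let $G:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, in the supremum norm, with $M,L\ge1$. Let $b=\bar b+\sigma Z$, $\varepsilon$ and $\zeta$ be as above, and suppose $|w|_1\le\varrho\,\nu(w)$ for all $w$. If $\mathbb E|F(G(b))-b|\le\varepsilon$, then*

$$\mathbb E\min\{1,\operatorname{dist}(G(b),F^{-1}(b))\}\le O(M^3)\big(\varrho^2L^2+\varrho\zeta/\sigma\big)\varepsilon .$$

*Proof.* Put $C=|F(G(b))-b|$ and $A=DF(G(b))$, and define $\alpha$ and $w$ as before. Taylor's theorem gives

$$|\langle w,u\rangle|\le\alpha L|u|+ML^2|u|^2/2+C+C'.$$

Together with $1\le\varrho\,\nu(w)$, this yields (8) with $K_1=O(M)$. The contraction in Lemma A.3(iii) gives a solution within $2C/\alpha$ of $G(b)$ whenever $\alpha>0$ and $4MC\le\alpha^2$. The rest of the proof is unchanged, with $K_0=4M$. □

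### A.5 Proof of Theorem 2

**Soundness.** The vector $w$ is fixed before the probes are drawn. Let $Y=|\langle w,z_{h,x}\rangle|$ for one random probe. By Lemmas A.1 and A.3(ii), there is a $K_1$ with

$$Y\le K_1,\qquad 1\le K_1(\alpha+C+\mathbb EY).$$

Suppose first that $\mathbb EY<1/(3K_1)$. Acceptance implies $C\le1/K\le1/(3K_1)$, and hence $\alpha\ge1/(3K_1)$.

Suppose instead that $\mathbb EY\ge1/(3K_1)$. Then $\mathbb P(Y\ge1/(6K_1))\ge1/(6K_1^2)$. With probability at least $1-\beta$, some probe therefore has $Y\ge1/(6K_1)$. This event does not involve $\delta$ or the later outputs. For that probe, apply Lemma A.3(i) with $u=\delta z_{h_i,x_i}$ and $d\lesssim\delta s$. Dividing by $\delta$ gives

$$1\lesssim\alpha s+\delta s^2+\bar C/\delta .$$

For large $K$, acceptance makes the last two terms negligible.

In both cases, acceptance implies $1\lesssim\alpha s$, with an implied constant that does not depend on $K$. Moreover, (4) gives

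$$Cs^2\le(\bar C/\delta)(\delta s^2)\le K^{-2}.$$

Hence $K_0C\le\alpha^2$ for large $K$, and Lemma A.3(iii) gives both conclusions. □

**Completeness.** By Sard's theorem, almost every $b$ is a regular value of $F$. Each equilibrium at such a $b$ lies on a $C^1$ local inverse of $F$. Suppose a solver is within $\eta$ of this branch on a fixed small neighborhood of $b$. Then $\bar C=O(\eta)$ and $s=O(1+\eta/\delta)$, with constants depending on the instance. For small $\eta$, the procedure accepts with $\delta=\sqrt\eta$ and reports an error bound $O(\eta)$.

Countably many balls carrying such branches cover the regular values. Assign each instance the branch of the first ball containing it. This defines, outside a null set, a Borel solver with zero certificate. Its slope is finite off the boundaries of the balls, and thus Lebesgue-almost everywhere.

### A.6 Proofs of Theorem 3 and Corollary 4

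*Proof of Theorem 3.* Fix any $m^\star\in\mathrm{Eq}(b)$, with value $\phi^\star$. The map $T(\phi^\star,\cdot)$ is $(R/2)$-Lipschitz, and $\mathcal P$ has diameter at most $2$. Therefore

$$b'\mapsto b+T(\phi^\star,m^\star)-T(\phi^\star,\hat m(b'))$$

is a continuous self-map of the ball of radius $R$ around $b$. By Brouwer's theorem it has a fixed point $b'$.

At this point $\phi^\star=b'+T(\phi^\star,\hat m(b'))$, that is, $\Phi(\hat m(b'),b')=\phi^\star$. Lemma A.2 gives $\|\hat m(b')-m^\star\|\le2H\Lambda\varepsilon/\tau$. The fixed-point equation also gives $|b'-b|\le R\|\hat m(b')-m^\star\|$. The slope bound and the triangle inequality prove (5).

For uniqueness, apply Lemma A.3(i) with $u=\delta\operatorname{sign}(w)$ and $\delta\le1$:

$$1\le K_1(\alpha L+L^2\delta+\varepsilon/\delta).$$

Take $\delta=1/(3K_1L^2)$. If $KL^2\varepsilon\le1$ and $K$ is large, then $\alpha\ge1/(3K_1L)$ and $K_0C\le\alpha^2$. The right side of (5) is $\lesssim1/(KL)$, so it is at most $\alpha/K_0$. All equilibria therefore lie in the uniqueness neighborhood of Lemma A.3(iii). □

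*Proof of Corollary 4.* Since $\kappa_P=0$, we may take $B$ arbitrarily large, and $\|D^2F\|\le M\lesssim1$ everywhere. The preceding proof applies at each $b'$ within $R$ of $b$. Thus $F(\phi)=b'$ has a unique solution $\phi^\star(b')$, and $\|DF(\phi^\star(b'))^{-1}\|\le\gamma$ for some $\gamma\lesssim L$. By the inverse function theorem, $\phi^\star$ is $\gamma$-Lipschitz on this ball.

Pick any $m\in\mathcal P$ and put $\phi_0=\Phi(m,b)$. Then $\phi_0$ solves the instance $b_0=F(\phi_0)$ exactly, and $|b_0-b|\le R$.

Within distance $\rho=1/(2M\gamma)$ of a solution, a Newton step at least halves the error. Move from $b_0$ to $b$ in increments of at most $\rho/(2\gamma)$, taking one Newton step after each. The error after each step is at most $\rho/2$, and there are at most $\lceil4RM\gamma^2\rceil\lesssim L^2$ increments. A further $O(\log(K/\eta))$ steps at $b$ give population error at most $\eta$. □

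### A.7 Proof of Theorem 5

All derivative bounds in this section use supremum norms.

**Step 1: a long box inside a bounded cube.** For $x\in(-2^N,2^N)$ and $y,y'\in(-1,1)^N$, put $\theta_N=x$ and $\theta_{j-1}=(\theta_j+y_j)/2$ for $j=N,\dots,1$. Define

$$\iota(x,y,y')=\Big(\theta_0,\ \big((2+y'_j)\cos\theta_j,\ (2+y'_j)\sin\theta_j\big)_{j=1}^N\Big)\in(-3,3)^{2N+1}.$$

This map is injective. Indeed, the image determines $y'$, $\theta_0$, and each $\theta_j$ modulo $2\pi$. The constraint $|\theta_j-2\theta_{j-1}|<1$ then determines $\theta_1,\dots,\theta_N$ in turn.

The map is a linear isomorphism followed by polar coordinates, so it is a diffeomorphism onto an open set. The first two derivatives of $\iota$ and $\iota^{-1}$ are bounded by an absolute constant. For $\iota^{-1}$, this holds because the radii exceed $1$, $x=\theta_N$, and $y_j=2\theta_{j-1}-\theta_j$.

Take one copy of $\iota$ for each pair $(j,i)$ with $0\le j\le N$ and $1\le i\le2N$. In that copy, substitute $x=2^N\xi_{j,i}$. We call the $\xi_{j,i}$ the *long* coordinates. The product is an $O(2^N)$-Lipschitz embedding

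$$\Xi:(-1,1)^n\to(-3,3)^n,\qquad n=2N(N+1)(2N+1).$$

**Step 2: the cascade.** Fix smooth $1$-periodic functions $q:\mathbb R\to[-1,1]$ and $\chi:\mathbb R\to[0,1]$ such that:

- $t+q(t)\in\mathbb Z$ when $\operatorname{dist}(t,\mathbb Z)\le0.45$;
- $\chi(t)=1$ when $\operatorname{dist}(t,\mathbb Z)\ge0.45$;
- $\chi(t)=0$ when $\operatorname{dist}(t,\mathbb Z)\le0.4$.

Let $\rho_j=2^j4^{-N}$. Define gates $g_{-1}=1$ and $g_j(\xi)=\prod_{i=1}^{2N}\chi(\xi_{j,i}/\rho_j)$. Let $W:\mathbb R^n\to\mathbb R^n$ act on the long coordinates by

$$W(\xi)_{j,i}=\xi_{j,i}+g_{j-1}(\xi)\,\rho_j\,q(\xi_{j,i}/\rho_j),$$

and leave the other coordinates unchanged. We claim that

$$W(\xi)_{j,i}\notin\rho_j\mathbb Z\ \text{ for all }j,i\quad\Longrightarrow\quad g_N(\xi)=1.\tag{9}$$

Suppose $g_{j-1}(\xi)=1$. Then $W(\xi)_{j,i}=\rho_j(t+q(t))$ with $t=\xi_{j,i}/\rho_j$. The hypothesis forces $\operatorname{dist}(t,\mathbb Z)>0.45$ for every $i$, so $g_j(\xi)=1$. Induction from $g_{-1}=1$ proves (9).

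In the coordinates $x=2^N\xi_{j,i}$, the argument $\xi_{j,i}/\rho_j$ equals $2^{N-j}x$. The first two derivatives of the correction at level $j$ are therefore at most $N^{O(1)}\rho_j4^{N-j+1}\le N^{O(1)}$. The first two derivatives of $g_N$ are also $N^{O(1)}$.

**Step 3: the game.** Choose cutoffs $\omega,\tilde\omega:\mathbb R^n\to[0,1]$, each a product of copies of a fixed smooth function. We require $\omega=1$ on $[-\frac12,\frac12]^n$ with support in $[-\frac34,\frac34]^n$, and $\tilde\omega=1$ on $[-\frac14,\frac14]^n$ with support in $[-\frac12,\frac12]^n$. For $v=\Xi(\xi)$, define

$$I(v)=\omega(\xi)\big(v-NW(\xi)\big)\in\mathbb R^n,\qquad I_0(v)=N-2N\tilde\omega(\xi)\big(1-g_N(\xi)\big).$$

Off the image of $\Xi$, set $I=0$ and $I_0=N$. By Steps 1 and 2, these functions are smooth, and their first two derivatives are $N^{O(1)}$.

The game has initial states $l=0,1,\dots,n$. State $0$ has mass $1/2$, and each other state has mass $1/(2n)$. An agent at $l$ chooses one of two terminal states, $(l,+)$ or $(l,-)$, at no action cost. Write

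$$v_l(m)=\log\frac{m(l,+)}{m(l,-)},\qquad v=(v_1,\dots,v_n).$$

The interaction cost is $0$ at $(l,+)$ and $I_l(v(m))$ at $(l,-)$.

To define this cost on the whole simplex, replace $v_l(m)$, for $l\ge1$, by $\ell(2n\,m(l,+))$. Here $\ell$ is a fixed smooth nondecreasing function with bounded first and second derivatives that agrees with the logit wherever the logit lies in $[-4,4]$. This changes nothing on rollouts, because $I$ and $I_0$ are constant outside $(-3,3)^n$. Thus $S,\kappa_f\le N^{O(1)}$.

Put $a_l=b(l,-)-b(l,+)$ and $a=(a_1,\dots,a_n)$. The $a_l$ are independent $\mathcal N(0,2)$ variables, and the equilibrium conditions are

$$v=a+I(v),\qquad v_0=a_0+I_0(v).\tag{10}$$

Almost surely, $a_{j,i}/N\notin\rho_j\mathbb Z$ for every long coordinate. Consider any solution of (10). If $v=\Xi(\xi)$ with $\tilde\omega(\xi)>0$, then $\omega(\xi)=1$ and $W(\xi)=a/N$. By (9), $g_N(\xi)=1$, so $I_0(v)=N$. In all other cases $I_0(v)=N$ by definition. Hence, almost surely,

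$$\text{every equilibrium has }v_0=a_0+N.\tag{11}$$

**Step 4: the solver.** Let $\hat\xi$ be $a/N$ clipped to $[-\frac14,\frac14]^n$. Set $\hat v=\Xi(\hat\xi)$ and $\hat v_0=a_0-N$, and predict

$$\hat\phi(l,+)=b(l,+),\qquad\hat\phi(l,-)=b(l,+)+\hat v_l .$$

The rollout has log-odds $\hat v_l$. Hence $\hat m$ is $O(2^N)$-Lipschitz, which is Claim 1.

The defect vanishes at each state $(l,+)$. At the other states,

$$r(l,-)=NW(\hat\xi)_l-a_l\quad(l\ge1),\qquad r(0,-)=-2Ng_N(\hat\xi).$$

Therefore

$$C\le2|r|\le2|a-N\hat\xi|+2N\rho_0+4N\sum_{j=0}^Ng_j(\hat\xi).\tag{12}$$

Let $E$ be the event that $|a_l|\le N/4$ for all $0\le l\le n$. Gaussian tails bound both $\mathbb P(E^c)$ and $\mathbb E|a-N\hat\xi|$ by $N^{O(1)}e^{-N^2/64}$. This is at most $4^{-N}$ for large $N$.

The variable $a_{j,i}/(N\rho_j)$ has a unimodal density with maximum at most $1/2$. Comparing the sum of its integer translates with its integral shows that its reduction modulo $1$ has density at most $2$. The set $\{\chi>0\}$ has length at most $0.2$ per period. By independence over $i$,

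$$\mathbb E\,g_j(\hat\xi)\le\mathbb P(E^c)+0.4^{2N}\le2\cdot4^{-N}.$$

Taking expectations in (12) proves Claim 2.

On $E$, the solver has $\hat v_0\le-3N/4$. By (11), every equilibrium has $v_0\ge3N/4$. The two states $(0,\pm)$ carry total mass $1/2$, so

$$\mathrm{err}(b)\ge\tanh(3N/8)\ge1/2 .$$

This proves Claim 3. □
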